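# When is cancellation optimal? Exact $\ell_\infty$ robust performance of a known minimum-phase SISO plant under long-memory coprime factor perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive optimal control of minimum-phase plants in the $\ell_1$ setting uses as its benchmark the controller $G$ that cancels the predictable part of the output. We ask whether this controller is optimal when the perturbations depend on the control. For a known plant, in the limit of long perturbation memory, we find the least worst-case steady-state output over all deterministic causal controllers. When finite, it equals $\delta^w/(\gamma-\delta^y)$. Here $\delta^w$ bounds the external disturbance, $\delta^y$ is the gain of the output perturbation, and $\gamma$ is given by a variational formula in the plant and the gain $\delta^u$ of the control perturbation. Inside its stability region, cancellation is optimal if and only if $\delta^u(\|G\|+\kappa)\le1$ for a constant $\kappa$ of the plant. If the impulse response of $G$ has no zero terms, $\kappa$ has a closed form, which depends on whether the signs of that response are eventually periodic. Finally, $\gamma$ equals $\max\{1-\delta^u\|G\|,1/2\}$ up to an explicit error term.

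## I. Introduction

The $\ell_1$ theory of robust control gives exact worst-case output bounds for linear closed loops with bounded disturbances and norm-bounded perturbations [2]. Sokolov [1] used such a bound as the objective of adaptive control for a minimum-phase plant under coprime factor perturbations. The bound is
$$J=\frac{\delta^w}{1-\delta^y-\delta^u\|G\|},$$
the performance of the controller that makes the output equal to the total disturbance. In [1] this controller is called optimal because the next disturbance is unpredictable. Accordingly, $J$ and the region $\delta^y+\delta^u\|G\|<1$ are interpreted as the maximum capability of feedback.

The unpredictability argument is valid when $\delta^u=0$. When $\delta^u>0$, control spent now enlarges the disturbance later. For $y_{t+1}=y_t/2+u_t+v_{t+1}$ with $\delta^y=0$ and $1<\delta^u<2$, the choice $u\equiv0$ gives the bound $2\delta^w<J$. This example is extreme, since the perturbation exceeds the gain of the actuator. It leaves open when cancellation is optimal, and what can be achieved when it is not.

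For linear controllers, robust stabilization under coprime factor perturbations was studied in [3], and robust $\ell_1$ synthesis can be carried out numerically [4]. Linear time variation does not improve $\ell_1$ disturbance rejection [5], but nonlinear feedback can [6], and optimal nonlinear state feedback can be approached through invariant sets [7]. Necessity of the small gain condition for nonlinear systems was proved in [8] under a fading memory assumption, which an arbitrary controller need not satisfy. Exact limits of all causal feedback laws are known for other uncertainty models, such as first-order plants with a Lipschitz nonlinearity [9] or an unknown pole [10]. We know of no earlier result that determines when $J$ is the optimum.

The paper contains three results. All concern a known plant and the limit of long perturbation memory, the same limit that defines $J$.

1. We find the optimal performance over all deterministic causal controllers, and time-invariant controllers that approach it (Theorem 1).

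2. We find the exact value of $\delta^u$ up to which cancellation is optimal, in closed form if the impulse response of $G$ has no zero terms (Theorem 2). For almost every plant with a nonconstant numerator, the region $\delta^y+\delta^u\|G\|<1$ is strictly smaller than the region of robust stabilizability.

3. In [1] the control perturbation is charged as an additional output perturbation of gain $\delta^u\|G\|$. We show that the correct charge is $\min\{\delta^u\|G\|,1/2\}$, up to an explicit error (Theorem 3). For a family of plants of order $n$, this gives a transition at $\delta^y=1/2$ as $n\to\infty$. Above it, the largest tolerable $\delta^u$ has order $1/n$. Below it, the order is at least $1/\sqrt{n\ln n}$.

The proofs borrow averaging over time shifts [5], the threshold decomposition of stack filters [11], the hyperbolic cosine potential of balancing games [12], and defensive forecasting [13].

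Section II states the problem. Sections III–V prove the three results, Section VI gives examples, and Section VII concludes.

*Notation:*

- $|x_s^t|=\max_{s\le k\le t}|x_k|$ and $\|x\|_{ss}=\limsup_{t\to\infty}|x_t|$.
- $\|G\|=\sum_k|g_k|$ and $\|G\|_2=(\sum_kg_k^2)^{1/2}$ for $G(\lambda)=\sum_{k\ge0}g_k\lambda^k$.
- $\|\cdot\|_\infty$ is the supremum norm, $[c]_+=\max\{c,0\}$, and $\operatorname{sign}0=0$.

## II. Problem statement

### A. System description

The plant is
$$a(q^{-1})y_{t+1}=b(q^{-1})u_t+v_{t+1},\qquad t\ge0,\tag{1}$$
where $q^{-1}$ is the backward shift,
$$a(\lambda)=1+a_1\lambda+\dots+a_n\lambda^n,\qquad b(\lambda)=b_1+\dots+b_m\lambda^{m-1}.$$
The initial data $y_{1-n},\dots,y_0$ are arbitrary. Earlier outputs, and inputs at negative times, are zero. The following assumptions hold throughout.

**Assumption A1.** The polynomial $b$ has no zeros in $|\lambda|\le1$, and $a\not\equiv1$.

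**Assumption A2.** For some $\delta^w>0$, $\delta^y\ge0$, $\delta^u>0$ and memory $\mu$, the admissible total disturbances are those with
$$|v_t|\le\delta^w+\delta^y|y_{t-\mu}^{t-1}|+\delta^u|u_{t-\mu}^{t-1}|,\qquad t\ge1.\tag{2}$$

This is the bounded memory model of [1]. In the excluded cases $a\equiv1$ and $\delta^u=0$, cancellation is optimal.

A *controller* $K$ is any sequence of maps $u_t=K_t(y_{1-n},\dots,y_t)$. It may depend on all the parameters above. It is *linear* if every $K_t$ is linear, so linear controllers may vary in time.

### B. Robust performance of the cancelling controller

Put
$$G=\frac{a-1}{\lambda b}=\sum_{k\ge0}g_k\lambda^k,\qquad H=\frac ab=\frac1b+\lambda G=\sum_{k\ge0}h_k\lambda^k.$$
Both impulse responses decay exponentially. The predictable part of $y_{t+1}$ is
$$x_t=b(q^{-1})u_t-(a(q^{-1})-1)y_{t+1}.$$
It involves no outputs later than $y_t$. Since $b_1\ne0$, choosing $u_t$ is the same as choosing $x_t$. The values $v_k$, $k\le t$, can be computed from the data available at time $t$. With $v_t:=a(q^{-1})y_t$ for $t\le0$, we have at all times
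$$y_{t+1}=x_t+v_{t+1},\qquad u=Gy+b^{-1}x=Gv+Hx.\tag{3}$$

Let $J_\mu(K)$ be the supremum of $\|y\|_{ss}$ over initial data and admissible disturbances. The cancelling controller $K_0$ sets $x_t=0$. By [1, Theorem 1], if $\delta^y+\delta^u\|G\|<1$, then $J_\mu(K_0)$ increases to $J$ as $\mu\to\infty$. Otherwise we put $J=\infty$.

### C. Problem formulation

The problem is to find
$$J^*=\lim_{\mu\to\infty}\ \inf_KJ_\mu(K)$$
and its analogue $J^*_{\rm lin}$ for linear controllers. The limits exist by monotonicity. We call cancellation *optimal* if $J^*=J$. Since $K$ may know the parameters, our lower bounds also apply to deterministic adaptive controllers.

## III. Optimal robust performance

Let $\Omega$ be the compact space of sign sequences $\omega=(\omega_0,\omega_1,\dots)$, $\omega_k=\pm1$, and let $S\omega=(\omega_1,\omega_2,\dots)$. The coordinate $\omega_k$ represents the sign of $v_{t-k}$. Let $\mathcal F$ be the space of odd real functions on $\Omega$ that depend on finitely many coordinates. For $f\in\mathcal F$ put
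$$\langle g,\omega\rangle=\sum_jg_j\omega_j,\qquad Hf(\omega)=\sum_jh_jf(S^j\omega),$$
$$\mathcal U(f)=\max_{\omega}\big(\langle g,\omega\rangle-Hf(\omega)\big).$$
By oddness, $\mathcal U(f)$ is also the maximum of the absolute value. Define
$$\gamma=\sup_{f\in\mathcal F}\gamma_f,\qquad \gamma_f=\frac{[1-\delta^u\,\mathcal U(f)]_+}{1+\|f\|_\infty}.\tag{4}$$
For a Borel probability measure $P$ on $\Omega$, define
$$A(P)=\int\langle g,\omega\rangle\,dP,\qquad B(P)=\sup_{f\in\mathcal F,\ \|f\|_\infty\le1}\int Hf\,dP.$$
The subscript "lin" means that $\mathcal F$ is replaced by the space of finite sums $\sum_kc_k\omega_k$.

Each $f\in\mathcal F$ defines a controller. Suppose that $f$ depends on $\omega_0,\dots,\omega_{L-1}$. For $z\in[-1,1]^L$, let $\hat f(z)$ be the expectation of $f$ when the signs are independent with means $z_k$. Oddness gives $\hat f(0)=0$. Let $T_sc=\operatorname{sign}c$ if $|c|>s$, and $T_sc=0$ otherwise. The controller $K_f$ is
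$$x_t=-(Fv)_t,\qquad (Fv)_t=\int_0^\infty\hat f(T_sv_t,\dots,T_sv_{t-L+1})\,ds.\tag{5}$$
It is time-invariant, and it is linear if $f$ is linear.

**Proposition 1.** *If $\gamma_f>\delta^y$, then for every $\mu$ the controller $K_f$ keeps all signals bounded, and $J_\mu(K_f)\le\delta^w/(\gamma_f-\delta^y)$.*

*Proof.* Let $M_t=\sup_{k\le t}|v_k|$. For $k\le t$ we have $v_k=\int_0^{M_t}T_sv_k\,ds$. Hence
$$(Gv-HFv)_t=\int_0^{M_t}\mathbb E_s\big[\langle g,\omega\rangle-Hf(\omega)\big]\,ds,$$
where under $\mathbb E_s$ the signs $\omega_k$ are independent with means $T_sv_{t-k}$. Therefore
$$|(Fv)_t|\le\|f\|_\infty M_t,\qquad |(Gv-HFv)_t|\le\mathcal U(f)M_t.\tag{6}$$

The hypothesis says that $\beta:=\delta^y(1+\|f\|_\infty)+\delta^u\mathcal U(f)<1$. In closed loop, $x+Fv$ vanishes except at finitely many negative times. By (2), (3) and (6), $|v_{t+1}|\le{\rm const}+\beta M_t$. Thus $v$, $y$ and $u$ are bounded.

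Replacing finitely many terms of $v$ by zero changes $Fv$ at finitely many times, and changes $Gv-HFv$ by a sequence tending to zero. So (6) gives
$$\|y\|_{ss}\le(1+\|f\|_\infty)\|v\|_{ss},\qquad\|u\|_{ss}\le\mathcal U(f)\|v\|_{ss}.$$
Now (2) gives $\|v\|_{ss}\le\delta^w/(1-\beta)$, and the claim follows. ∎

The next statement limits what any controller can do on a finite interval, after any history. Put $C=\sum_jj(|g_j|+|h_j|)$.

**Proposition 2.** *Fix a controller, a history up to time $\tau\ge0$, a number $V>0$ and an integer $N\ge1$. Let $\hat Y$ and $\hat U$ be the maxima of $|y_{\tau+1}^{\tau+N+1}|$ and $|u_{\tau+1}^{\tau+N+1}|$ over all continuations $v_{\tau+1},\dots,v_{\tau+N+1}\in\{-V,V\}$. Then*
$$\hat Y\ge V,\qquad(\gamma+\delta^uC/N)\,\hat Y+\delta^u\hat U\ge V.\tag{7}$$
*For a linear controller, $\gamma$ can be replaced by $\gamma_{\rm lin}$.*

*Proof.* For $1\le i\le N$ and $\omega\in\Omega$, apply the continuation $v_{\tau+i-k}=V\omega_k$, $0\le k<i$. Let $X_i,W_i\in\mathcal F$ be the odd parts, as functions of $\omega$, of $x_{\tau+i}/V$ and $u_{\tau+i}/V$. The terms of $Gv+Hx$ that come from times up to $\tau$ do not depend on $\omega$, so their odd part is zero. Hence
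$$W_i(\omega)=\sum_{j<i}\big(g_j\omega_j+h_jX_{i-j}(S^j\omega)\big).\tag{8}$$
Let $E=\max_i\|X_i\|_\infty$. The sign of $v_{\tau+i+1}$ can be matched to that of $x_{\tau+i}$, so $\hat Y\ge V(1+E)$. Also $\hat U\ge V\|W_i\|_\infty$ for each $i$.

Put $f=-\frac1N\sum_{i=1}^NX_i$, so that $\|f\|_\infty\le E$. Summing (8) gives
$$\langle g,\omega\rangle-Hf(\omega)-\frac1N\sum_{i=1}^NW_i(\omega)=\frac1N\sum_j\Big(\min\{j,N\}\,g_j\omega_j+h_j\sum_{[N-j]_+<i\le N}X_i(S^j\omega)\Big).$$
The inner sum has at most $j$ terms. Thus $\mathcal U(f)\le\hat U/V+(1+E)C/N$. By (4),
$$1\le\gamma(1+E)+\delta^u\mathcal U(f),$$
and (7) follows. For a linear controller, $x_{\tau+i}$ is affine in $\omega$, so $f$ is linear. ∎

**Theorem 1.** *Under A1 and A2 the following statements hold.*

1. *If $\delta^y<\gamma$, then*
$$J^*=\frac{\delta^w}{\gamma-\delta^y}=\inf_{f\in\mathcal F}\ \sup_\mu J_\mu(K_f).$$
*If $\delta^y\ge\gamma$, then $J^*=\infty$. If $\delta^y>\gamma$, then for all sufficiently large $\mu$ every controller has $J_\mu(K)=\infty$.*

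2. *The margin $\gamma$ has the representation*
$$\gamma=\min_P\ \max\{1-\delta^uA(P),\ \delta^uB(P)\}.\tag{9}$$

*Both statements also hold for linear controllers, with $J^*_{\rm lin}$, $\gamma_{\rm lin}$, $B_{\rm lin}$ and linear $f$.*

*Proof.* The upper bound in statement 1 is Proposition 1.

For the lower bound, note that the two maxima in (7) may be attained on different trajectories. We first obtain a similar inequality on a single trajectory. Fix $\gamma'>\gamma$. Choose an integer $N$, a number $r>1$ and an integer $k\ge1$ such that
$$r(\gamma+\delta^uC/N)\le\gamma',\qquad r^{k-1}\gamma'\ge1.$$

Fix a controller and initial data. A *phase of level $V$* consists of consecutive blocks of length $N+1$ in which $v_t=\pm V$. Let $Y$ and $U$ be the largest values of $|y|$ and $|u|$ seen so far in the phase. In the first block choose signs that attain $\hat Y$, so that $Y\ge V$. End the phase after the first block at which
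$$\gamma'Y+\delta^uU\ge V.\tag{10}$$
Until then, compute $\hat Y$ and $\hat U$ for the next block and proceed as follows.

- If $\hat Y>rY$, choose signs that attain $\hat Y$.
- Otherwise choose signs that attain $\hat U$. Then (7) implies (10), and the phase ends.

After $k-1$ uses of the first option we have $Y\ge r^{k-1}V$, which also implies (10). So a phase lasts at most $M=k(N+1)$ steps, and $M$ does not depend on the controller.

Now run phases one after another. Let $Y_i,U_i$ be the final values in phase $i$, and take the levels
$$V_1=\delta^w,\qquad V_{i+1}=\delta^w+\delta^yY_i+\delta^uU_i.$$
If $\mu\ge2M$, the whole of phase $i$ lies in the memory window throughout phase $i+1$. The disturbance therefore satisfies (2). By (10),
$$V_{i+1}-V_i\ge\delta^w-(\gamma'-\delta^y)Y_i.$$
Suppose that $\|y\|_{ss}=\limsup Y_i$ is finite. Then $V_i\le Y_i$ is bounded, so the right side cannot eventually stay above a positive constant. Hence $\gamma'>\delta^y$ and $\|y\|_{ss}\ge\delta^w/(\gamma'-\delta^y)$. Since $\gamma'>\gamma$ was arbitrary, statement 1 follows.

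For statement 2, consider the convex set of pairs $(s,\psi)$ with $0\le s<1$, $\psi\in\mathcal F$ and $\|\psi\|_\infty\le s$. Define
$$\Lambda(s,\psi;P)=(1-s)(1-\delta^uA(P))+\delta^u\int H\psi\,dP.$$
This function is affine and continuous in $(s,\psi)$ and in $P$ separately, and the probability measures form a weak* compact convex set. By the minimax theorem [14], $\sup_{s,\psi}\min_P\Lambda=\min_P\sup_{s,\psi}\Lambda$.

With $f=\psi/(1-s)$, we have $\min_P\Lambda=(1-s)(1-\delta^u\mathcal U(f))$, and the constraints become $0<1-s\le1/(1+\|f\|_\infty)$. So the left side is $\gamma$. On the right,
$$\sup_\psi\Lambda=(1-s)(1-\delta^uA(P))+s\,\delta^uB(P),$$
and the supremum over $s$ gives (9). The minimum is attained because $B$ is lower semicontinuous.

Every step applies unchanged to linear controllers and linear $f$. ∎

*Remark 1.* The optimum has the linear-fractional form $\delta^w/(1-\delta)$ on which the estimator of [1] relies, but with $\delta=\delta^y+1-\gamma$. A maximizing sequence in (4) can be chosen without knowing $\delta^w$, $\delta^y$ or $\mu$.

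## IV. Optimality of cancellation

The sign histories that drive the cancelling controller to its largest input form the compact set
$$\Sigma=\{\omega\in\Omega:\ g_k\omega_k=|g_k|\ \text{ for all }k\}.$$
Put $\sigma_k=\operatorname{sign}g_k$ and
$$\kappa=\min\{B(P):P(\Sigma)=1\}.$$
Clearly
$$0\le\kappa\le\|H\|\le\|G\|+\|1/b\|.\tag{11}$$

**Theorem 2.** *Under A1 and A2 the following statements hold.*

1. *We have $\gamma\ge1-\delta^u\|G\|$, with equality if and only if*
$$\delta^u(\|G\|+\kappa)\le1.\tag{12}$$
*In particular, if $J<\infty$, cancellation is optimal if and only if (12) holds. If (12) fails, then $\gamma\le\kappa/(\|G\|+\kappa)$.*

2. *Suppose that $g_k\ne0$ for all $k$. If $\sigma$ is not eventually periodic, then $\kappa=\|H\|$. Otherwise let $k_0\ge0$, and then $p\ge1$, be the least integers such that $S^{k_0+p}\sigma=\epsilon S^{k_0}\sigma$ for some $\epsilon=\pm1$. Then*
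$$\kappa=\sum_{j<k_0}|h_j|+\sum_{j=k_0}^{k_0+p-1}\Big|\sum_{i\ge0}\epsilon^ih_{j+ip}\Big|.\tag{13}$$

3. *Suppose that the zeros of $b$ of least modulus form one conjugate pair $Re^{\pm\mathrm i\phi}$, that $\phi/\pi$ is irrational, and that $a-1$ does not vanish at them. Then $\kappa=\|H\|$.*

4. *Statement 1 holds for linear controllers with $\gamma_{\rm lin}$ and $\kappa_{\rm lin}$. Moreover,*
$$\kappa_{\rm lin}\le\sup_{k\ge0}\Big|\sum_jh_j\sigma_{j+k}\Big|,\tag{14}$$
*with equality if $g_k\ne0$ for all $k$.*

*Proof.* 1) We have $A(P)\le\|G\|$, with equality exactly when $P(\Sigma)=1$. By (9), $\gamma\ge1-\delta^u\|G\|$. Equality holds exactly when some $P$ has $P(\Sigma)=1$ and $\delta^uB(P)\le1-\delta^u\|G\|$. This is (12).

Suppose that (12) fails, and let $P$ attain $\kappa$. Mix $P$, with weight $\alpha=1/(\delta^u(\|G\|+\kappa))$, with the uniform measure. Odd functions have zero uniform mean, so the mixture has $A=\alpha\|G\|$ and $B=\alpha\kappa$. Both entries in (9) then equal $\kappa/(\|G\|+\kappa)$.

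2) We use an interpolation fact. Let $Q_1,\dots,Q_l$ be closed subsets of $\Omega$ such that the $2l$ sets $\pm Q_i$ are pairwise disjoint. By compactness, their projections on the first $L$ coordinates are disjoint for large $L$. Hence some $f\in\mathcal F$ with $\|f\|_\infty\le1$ takes any prescribed constant values from $[-1,1]$ on $Q_1,\dots,Q_l$.

Here $\Sigma=\{\sigma\}$, so $\kappa=\sup_f\sum_jh_jf(S^j\sigma)$. If $\sigma$ is not eventually periodic, the points $\pm S^j\sigma$ are all distinct. Taking $f(S^j\sigma)=\operatorname{sign}h_j$ for $j<l$ gives
$$\kappa\ge\|H\|-2\sum_{j\ge l}|h_j|.\tag{15}$$
Letting $l\to\infty$ and using (11) gives $\kappa=\|H\|$.

In the periodic case, the points $\pm S^j\sigma$ with $j<k_0+p$ are distinct by minimality. For $j\ge k_0$, oddness gives $f(S^{j+ip}\sigma)=\epsilon^if(S^j\sigma)$. Collecting terms and choosing the $k_0+p$ free values of $f$ gives (13).

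3) Partial fractions give
$$g_k=k^\nu R^{-k}\big(c\cos(k\phi+\phi_0)+o(1)\big)$$
with $c\ne0$ and an integer $\nu\ge0$. For $d\ge1$, the function
$$2\cos\vartheta\cos(\vartheta+d\phi)=\cos d\phi+\cos(2\vartheta+d\phi)$$
takes both signs, because $|\cos d\phi|<1$. The multiples of $\phi$ are dense modulo $2\pi$. So $g_kg_{k+d}$ is positive infinitely often and negative infinitely often.

A relation $S^j\omega=\pm S^{j+d}\omega'$ with $\omega,\omega'\in\Sigma$ would force all nonzero products $g_kg_{k+d}$, $k\ge j$, to have one sign. It is therefore impossible. Also $S^j\Sigma$ and $-S^j\Sigma$ are disjoint, since infinitely many $g_k$ are nonzero. Thus all the sets $\pm S^j\Sigma$ are pairwise disjoint. Taking $f=\operatorname{sign}h_j$ on $S^j\Sigma$ for $j<l$ gives (15) again.

4) The proof of statement 1 is unchanged. Since $\|\sum_kc_k\omega_k\|_\infty=\sum_k|c_k|$,
$$B_{\rm lin}(P)=\sup_k\Big|\sum_jh_j\int\omega_{j+k}\,dP\Big|.$$
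The product measure with means $\sigma_k$ is supported on $\Sigma$. If no $g_k$ vanishes, it is the only probability measure on $\Sigma$. ∎

*Remark 2.* If $\delta^y\ge\kappa/(\|G\|+\kappa)$, then $J^*=J$ for every $\delta^u$. Indeed, when (12) fails, we have $1-\delta^u\|G\|<\gamma\le\delta^y$, and both values are infinite. The same holds for linear controllers with $\kappa_{\rm lin}$.

*Remark 3.* Let $\kappa>0$ and $1/(\|G\|+\kappa)<\delta^u<1/\|G\|$. Then $\gamma>1-\delta^u\|G\|>0$. As $\delta^y$ increases to $1-\delta^u\|G\|$, the ratio $J/J^*$ tends to infinity, and the plant remains robustly stabilizable beyond that value.

For $m\ge2$, almost every plant has $\kappa>0$. Each $g_k$ is a nonzero rational function of the coefficients, as the plant $a=1+\lambda$, $b=1-\lambda/2$ shows. So statement 2 applies almost everywhere. Since $h_0\ne0$, it allows $\kappa=0$ only if $k_0=0$ and all the inner sums in (13) vanish. Then $H$, and hence $a$, vanishes at the roots of $\lambda^p=\epsilon$. Plants for which $a$ vanishes at a root of unity form a null set.

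## V. The margin one half

Beyond the threshold (12), the margin has a simple approximate description. Put
$$D=\|1/b\|+\inf_{L\ge1}\Big(\|G\|_2\sqrt{2\ln(2eL)}+2\sum_{k\ge L}|g_k|\Big),$$
where $L$ is an integer. The following theorem is useful when $D$ is small compared with $\|G\|$, which requires the impulse response to be spread over many terms.

**Theorem 3.** *Under A1 and A2,*
$$\max\Big\{1-\delta^u\|G\|,\ \frac{1-\delta^uD}2\Big\}\le\gamma\le\max\Big\{1-\delta^u\|G\|,\ \frac{1+\delta^u\|1/b\|}2\Big\}.$$
*In particular, $1-\gamma$ differs from $\min\{\delta^u\|G\|,1/2\}$ by at most $\delta^uD/2$.*

*Proof.* If (12) holds, the upper bound is immediate. If it fails, Theorem 2 and (11) give
$$\gamma\le\frac12+\frac{\kappa-\|G\|}{2(\|G\|+\kappa)}\le\frac12+\frac{\delta^u\|1/b\|}2.$$

For the lower bound we build a controller that allows the output to double, but keeps it nearly uncorrelated with every shift of $g$. Take zero initial data and $v_t=\pm1$ for $t\ge1$. Fix $L$, and put
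$$\rho=\frac L{L+1},\qquad\eta=\frac{\sqrt{2\ln(2eL)}}{\|G\|_2}.$$
For $0\le k\le L$ define
$$z_t^k=\sum_{j=k}^{L-1}g_jy_{t+k-j},\qquad w_k=\rho^{L-k}\exp\Big(-\frac{\eta^2}2\sum_{j=k}^{L-1}g_j^2\Big).$$
Thus $z_t^L=0$, $w_L=1$, and $z_{t+1}^k=z_t^{k+1}+g_ky_{t+1}$ for $k<L$. Let
$$\Phi_t=\sum_{k<L}w_k\cosh(\eta z_t^k),\qquad\Psi_t(y)=\sum_{k<L}w_k\cosh\big(\eta(z_t^{k+1}+g_ky)\big).$$
The function $\Psi_t$ is known at time $t$, and $\Phi_{t+1}=\Psi_t(x_t+v_{t+1})$. Also $\Phi_0\le L$.

Suppose that $\Phi_t\le L$. For $x\in[-1,1]$, a random variable $y$ equal to $x\pm1$ with probabilities $(1\mp x)/2$ has mean zero and lies in an interval of length 2. By Hoeffding's lemma [15], $\mathbb Ee^{cy}\le e^{c^2/2}$ for all real $c$. Since $w_ke^{\eta^2g_k^2/2}=\rho w_{k+1}$,
$$\frac{1-x}2\Psi_t(x+1)+\frac{1+x}2\Psi_t(x-1)\le\rho\sum_{k=1}^Lw_k\cosh(\eta z_t^k)\le\rho(\Phi_t+1)\le L.$$
So $[-1,1]$ is covered by its closed subsets $\{x:\Psi_t(x+1)\le L\}$ and $\{x:\Psi_t(x-1)\le L\}$. The first contains $-1$ and the second contains $1$. By connectedness they intersect. The controller takes as $x_t$ their least common point. Then $\Phi_{t+1}\le L$ for either value of $v_{t+1}$.

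By induction, $\Phi_t\le L$, $|x_t|\le1$ and $|y_t|\le2$ for all $t$. Since $\rho^L\ge1/e$, the term $k=0$ of $\Phi_t$ gives
$$|z_t^0|\le\frac{\ln(2eL)}\eta+\frac{\eta\|G\|_2^2}2=\|G\|_2\sqrt{2\ln(2eL)}.$$
By (3),
$$|u_t|\le|z_t^0|+2\sum_{k\ge L}|g_k|+\|1/b\|.$$
Apply Proposition 2 with $\tau=0$ and $V=1$, let $N\to\infty$, and take the infimum over $L$. This gives $1\le2\gamma+\delta^uD$. The remaining bound $\gamma\ge1-\delta^u\|G\|$ is in Theorem 2. ∎

**Corollary 1.** *Let $b=1$ and $a_1,\dots,a_n\in\{-1,1\}$, so that $J<\infty$ exactly when $\delta^y+n\delta^u<1$. Put $D_n=1+\sqrt{2n\ln(2en)}$.*

1. *If $\delta^y\ge(n+1)/(2n+1)$, then $J^*=J$.*
2. *If $2\delta^y+D_n\delta^u<1$, then $J^*\le2\delta^w/(1-2\delta^y-D_n\delta^u)$.*
3. *For all but at most a fraction $1/n$ of the choices of signs, $J^*_{\rm lin}=J$ whenever $\delta^y\ge\sqrt{2\ln(2n^2)/n}$.*

*Proof.* Here $\|G\|=n$ and $\kappa\le n+1$, and the choice $L=n$ gives $D\le D_n$. Statement 1 follows from Remark 2, and statement 2 from Theorems 1 and 3.

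With $a_0=1$, inequality (14) reads
$$\kappa_{\rm lin}\le\max_{1\le d\le n}\Big|\sum_{j=0}^{n-d}a_ja_{j+d}\Big|.$$
We use the standard bound on autocorrelations of random signs. Choose $a_1,\dots,a_n$ independently and uniformly. For fixed $d$, the products are independent uniform signs, because each contains a variable absent from the preceding ones. By Hoeffding's inequality [15], each sum exceeds $c$ in modulus with probability at most $2e^{-c^2/(2n)}$. Hence $\kappa_{\rm lin}\le\sqrt{2n\ln(2n^2)}$ with probability at least $1-1/n$. Remark 2 completes the proof. ∎

*Remark 4.* Take $\delta^y=1/4$ and $\delta^u=n^{-3/4}$ in this family. The control perturbation is then a vanishing fraction of the actuator gain. For large $n$ and most choices of signs, $J=J^*_{\rm lin}=\infty$. Theorem 3 nevertheless gives $J^*\to4\delta^w$, uniformly in the signs.

## VI. Examples

*Example 1: the plant simulated in [1].* Here
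$$a=(1-\lambda/0.9)^2(1-2\lambda+1.25\lambda^2),\qquad b=2(1-\lambda/1.2)^2.$$
The values $g_0,\dots,g_3$ are approximately $-2.111,\,-0.054,\,-1.247,\,-1.270$. For $k\ge2$, the sequence $1.2^kg_k$ is affine and decreasing. So all $g_k$ are negative, and (13) gives $\kappa=H(1)>0$. Then
$$\|G\|+\kappa=H(1)-G(1)=1/b(1)=18.$$
The threshold is $1/18$. The simulations use $\delta^u=0.02$, so their benchmark is the true optimum $J^*$.

*Example 2: a majority vote improves on all linear controllers.* Let
$$a=1-\lambda-\tfrac12\lambda^2+\tfrac32\lambda^3,\qquad b=1-\tfrac12\lambda.$$
Then $g=(-1,-1,1,\frac12,\frac14,\dots)$ and $h=(1,-\frac12,-\frac34,\frac98,\frac9{16},\dots)$. Hence $\|G\|=4$, $\kappa=3$ and $\kappa_{\rm lin}=2$. The threshold is $1/6$ for linear controllers and $1/7$ for all controllers.

Let $f=\frac1{12}\operatorname{sign}(\omega_0-\omega_1+\omega_2)$. Changing $\omega_k$ from $-\sigma_k$ to $\sigma_k$ raises $\langle g,\omega\rangle$ by $2|g_k|$. With $h_j=0$ for $j<0$, it raises $Hf$ by at most
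$$\tfrac16\big([\sigma_kh_k]_++[-\sigma_kh_{k-1}]_++[\sigma_kh_{k-2}]_+\big)\le2|g_k|.$$
For $k\ge5$ this inequality is $45\cdot2^{-k}\le48\cdot2^{-k}$, and for $k\le4$ it follows by substitution. Thus $\mathcal U(f)$ is attained at $\sigma$ and equals $15/4$.

For $\delta^u=1/6$ we get $\gamma_f=9/26$, while $\gamma_{\rm lin}=1/3$. If $1/3<\delta^y<9/26$ and $\mu$ is large, $K_f$ robustly stabilizes the plant and no linear controller does.

*Example 3: dependence on the angle of the zeros.* Let
$$a=1+\lambda^2,\qquad b=1-\lambda\cos\phi+\lambda^2/4,\qquad0<\phi<\pi.$$
If $\phi/\pi$ is irrational, then $\kappa=\|H\|$ by Theorem 2.

Now let $\phi=\pi l/p$ with integers $0<l<p$, and put $\epsilon=(-1)^l$. Then $g_{k+p}=\epsilon2^{-p}g_k$ for all $k$, so $\Sigma$ contains a point with $S^p\omega=\epsilon\omega$. The coefficients of $H-4$ obey the same recursion and begin with $-3$. The point mass at $\omega$ gives
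$$\kappa\le\sum_{j<p}\Big|\sum_{i\ge0}\epsilon^ih_{j+ip}\Big|=\|H\|-\frac6{2^p-1}.$$
Since $\|G\|$ and $\|H\|$ are continuous in $\phi$, the threshold $1/(\|G\|+\kappa)$ is discontinuous at every rational multiple of $\pi$. At $\phi=\pi/2$ it equals $3/4$, while its limit along irrational multiples is $3/10$.

These jumps concern exact optimality only. By (9), replacing $G,H$ by $\tilde G,\tilde H$ changes $\gamma$ by at most $\delta^u\max\{\|G-\tilde G\|,\|H-\tilde H\|\}$.

## VII. Conclusion

For a known minimum-phase plant, in the limit of long perturbation memory, a finite benchmark $J$ is the limit of feedback exactly when $\delta^u(\|G\|+\kappa)\le1$. Beyond this threshold a better controller exists, and in some cases it must be nonlinear. The control perturbation then costs at most one half of the stability margin, plus $\delta^uD/2$.

We have not determined the optimum at a fixed finite memory, or constructed an adaptive controller that attains $J^*$. For plants outside statements 2 and 3 of Theorem 2, including those with $m=1$, the constant $\kappa$ is given by its variational formula rather than in closed form.
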